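\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\wopt}{\mathbf{w}^\star}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\title{Mini-Batch Algorithms with Near-Linear Memory\\ Need Near-Quadratically Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parskip}{2mm}
\setlength{\parindent}{0pt}
\maketitle

\begin{abstract}
Mini-batch gradient methods store only a few vectors, but on ill-conditioned problems they use far more examples than are statistically necessary. We prove that a polynomial loss is unavoidable for every algorithm with comparable memory. For noiseless Gaussian linear regression in $d$ dimensions with polynomial condition number, any algorithm that keeps $s$ bits between mini-batches needs nearly $d^5/s^3$ examples, although $d$ examples determine the solution. This establishes the separation conjectured by Sharan, Sidford and Valiant for every memory exponent below $4/3$. The proof shows that, on suitable data, an arbitrary small-memory algorithm can be simulated with a few matrix-vector products per mini-batch.
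\end{abstract}

\section{Introduction}

This paper concerns the stochastic optimization problem
\[
\min_{\w\in\R^d} L(\w),\qquad L(\w)=\E_{(\x,y)}\left[\tfrac12(\ip{\w}{\x}-y)^2\right],
\]
where $\x$ is Gaussian with unknown covariance and $y=\ip{\wopt}{\x}$. Almost surely, $d$ examples determine $\wopt$. Storing them takes about $d^2$ numbers, so large problems are solved instead by mini-batch gradient methods, which keep a few vectors. These methods pay in samples: the number they need grows polynomially with the condition number $\kappa$ of the covariance.

Cotter, Shamir, Srebro and Sridharan \cite{CSSS} showed that acceleration improves mini-batch methods, particularly in the separable case $L(\wopt)=0$. They asked whether their rate is the limit for methods that aggregate gradients, or whether a different algorithm does better. Woodworth and Srebro \cite{WS} later found the optimal dimension-free rate. The matching lower bounds are either statistical, and say nothing once the sample determines the answer, or they restrict the algorithm to gradients.

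This leaves a broader question. Can some other way of summarizing mini-batches combine the memory of a gradient method with the sample size of Gaussian elimination? Sharan, Sidford and Valiant \cite{SSV} conjectured that it cannot: for polynomially bounded $\kappa$, every algorithm should need either $\Omega(d^2)$ bits or $d\cdot\mathrm{poly}(\kappa)$ examples. To our knowledge, no sample lower bound of the form $d^{1+c}$ was known for this problem, even with near-linear memory.

\begin{algorithm}[t]
\caption{A General Mini-Batch Algorithm}\label{alg:general}
\begin{algorithmic}
\STATE Parameters: memory size $s$, mini-batch size $b$, arbitrary maps $\phi_1,\ldots,\phi_n,\phi_{\rm out}$
\STATE $M_0:=0\in\{0,1\}^s$
\FOR{$i=1$ to $n=m/b$}
\STATE Draw a mini-batch $S_i$ of $b$ fresh examples
\STATE $M_i:=\phi_i(M_{i-1},S_i)\in\{0,1\}^s$
\ENDFOR
\STATE Return $\hat\w=\phi_{\rm out}(M_n)$
\end{algorithmic}
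\end{algorithm}

We prove such a bound for all methods of the form of Algorithm \ref{alg:general}. Our contributions are as follows.
\begin{itemize}
\item We show that near-linear memory forces a near-quadratic number of examples, even for constant parameter error and exact real inputs.
\item We show that a polynomial loss persists for memory $d^{4/3-c}$, for every $c>0$. This proves the conjectured separation in that range, when $\kappa$ is a sufficiently large polynomial. We do not reach the conjectured threshold $d^2$.
\item We prove a simulation theorem that turns an arbitrary small-memory algorithm into one that uses only matrix-vector products. Lower bounds for gradient-type methods then apply to it.
\end{itemize}

\section{Preliminaries}

Let $\mathcal P(d,\kappa)$ be the class of distributions with
\[
\x\sim N(0,\Sigma),\qquad \kappa^{-1}I\preceq\Sigma\preceq I,\qquad y=\ip{\wopt}{\x},\qquad \norm{\wopt}\le1 .
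\]
An algorithm \emph{learns} $\mathcal P(d,\kappa)$ if, on every distribution in the class, $\norm{\hat\w-\wopt}\le1/10$ with probability at least $2/3$. Each loss is convex and non-negative, and is $4d$-smooth except with probability $e^{-d/2}$. Up to this event, the problem lies in the separable setting of \cite{CSSS}.

The maps in Algorithm \ref{alg:general} are arbitrary Borel functions. They may depend on a random seed, which is not charged to memory. Computation within a mini-batch is unlimited. The case $b=1$ contains all one-pass streaming algorithms.

For matrices, $\norm{\cdot}$ is the operator norm, $\norm{\cdot}_F$ the Frobenius norm and $\ip{\cdot}{\cdot}$ the entrywise inner product. A standard Gaussian matrix has independent $N(0,1)$ entries. We write $P_E$ for the orthogonal projection onto $E$, and $P_E^\perp=I-P_E$.

Among known algorithms, accelerated stochastic gradient descent learns $\mathcal P(d,\kappa)$ from $\tilde O(d\sqrt\kappa)$ examples while storing $O(d)$ real numbers \cite{JKKNS}. The closest lower bound is that of \cite{SSV}. For $\Sigma=I$ and a tiny amount of label noise, it shows that subquadratic memory requires
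\[
m=\Omega\big(d\log\log(1/\epsilon)\big)
\]
examples for parameter error $\epsilon$. The isotropic case cannot give a polynomial separation at polynomial accuracy, since stochastic gradient descent needs only $O(d\log(1/\epsilon))$ examples there.

Memory lower bounds are also known for parities \cite{Raz}, for sparse regression with sublinear memory \cite{SD}, and for a single pass over a fixed linear system \cite{DKS}. The memory-query trade-offs of \cite{MSSV,CP,MNS} concern non-smooth functions accessed through an oracle. None of these covers a learner that keeps receiving fresh regression examples and has room to store the answer.

\section{Lower Bounds}

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1/10)$ and let $d$ be sufficiently large. Let $d\le s\le d^{4/3}$ and $b\le d^{2-\delta}/s$. Every algorithm with $s$ bits of memory and mini-batch size $b$ that learns $\mathcal P(d,d^{80/\delta})$ uses
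\[
m\ \ge\ \frac{d^{5-4\delta}}{s^3}
\]
examples.
\end{theorem}

The hard distributions hide a smaller regression problem under a constant number of random linear masks. Throughout the paper we set
\begin{equation}\label{eq:par}
\begin{gathered}
T=\lceil1/\delta\rceil,\qquad J=2T+1,\qquad p=\lfloor d^{2-\delta}/s\rfloor,\qquad h=\lfloor(d-p)/J\rfloor,\\
k=\lceil3s/h\rceil,\qquad \tau_j=d^{-12j},\qquad \rho=\tau_Jd^{-5T-10}.
\end{gathered}
\end{equation}
Here $p\le d^{1-\delta}$ is both the hidden dimension and the batch size, and $h=\Theta(d)$ is the dimension of each mask. The memory has room for roughly $k$ vectors.

The \emph{masks} $A_1,\ldots,A_J\in\R^{h\times p}$ are independent standard Gaussian matrices, drawn once. A \emph{masked batch} for a matrix $U\in\R^{p\times p}$ is the tuple $(G_1,\ldots,G_J,Y)$, where the $G_j\in\R^{p\times h}$ are fresh standard Gaussian matrices and
\begin{equation}\label{eq:mask}
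Y=\sum_{j=1}^J\tau_jG_jA_j+U .
\end{equation}
An algorithm that remembers the vectors $A_jv$ can compute $Uv$. It can also store a linear combination of the rows and unmask it later, obtaining $U^\top v$. The next theorem says that it can do essentially nothing else.

\begin{theorem}\label{thm:sim}
Let $\delta,d,s$ be as in Theorem \ref{thm:main}, and let $n\le d$. Consider any deterministic algorithm with $s$ bits of memory that reads masked batches for $U_1,\ldots,U_n$. There is a randomized procedure that accesses each $U_i$ only through at most
\[
q=Tkd^\delta+k=O(sd^{\delta-1})
\]
products of the form $U_iv$ or $U_i^\top v$, and has the following property. Whenever all $\norm{U_i}_F\le\rho$, its output is within total variation distance $1/100$ of the algorithm's final state.
\end{theorem}

Theorem \ref{thm:sim} is a Gaussian counterpart of query-to-communication lifting \cite{GLMWZ,GPW,CFKMP}. From that work we borrow the idea of fixing the directions about which a message says too much. Two features are different here. The directions form a continuum, and a real mask never hides its input perfectly, since second moments always leak information about $A_j$. We use several masks to overcome this leak.

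We sketch both proofs here and give them in full in the Appendix.

\begin{proof}[{\bf Proof sketch for Theorem \ref{thm:main}}]
Let $B$ be a standard Gaussian $p\times p$ matrix, and let the rows of each $U_i$ be small random combinations of the rows of $B$. With suitable labels, the masked batches are i.i.d.\ examples from a distribution in $\mathcal P(d,d^{80/\delta})$, and $\wopt$ reveals the solution of a linear system in $B$. By Theorem \ref{thm:sim}, a learner then yields a test for near-singularity of $B$ that uses $O(nq\log^2d)$ products. Such a test needs $p$ products, by a conditioning argument in the spirit of \cite{BHSW}. Hence $m\approx np$ is at least about $p^2/q$.
\end{proof}

\begin{proof}[{\bf Proof sketch for Theorem \ref{thm:sim}}]
Expand the transition probabilities in the characters $e^{\ii\ip{\Xi}{Y}}$. Averaging over one $G_j$ damps a coefficient by $e^{-\Omega(h)}$ for each large singular value of $\tau_j\Xi$. So if the coefficients have total mass $e^N$, only frequencies of approximate rank $O((N+s)/h)$ survive.

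The averaged function is still bounded, and there are few low-rank matrices. At the scale of the next mask, the function therefore has a new expansion with
\[
N'=O\big((p/h)(N+s)\big).
\]
After $J-1$ masks we have $N\ll h$, so that even one large singular value makes a frequency negligible on average.

The last mask handles the exceptions to this average. They are confined to a few left directions, in which the new state remembers $G_J$, and a few right directions, in which the old state remembers $A_J$. We query $U$ in those directions. The inequalities of Bernstein and Markov show that the transition probabilities are almost constant in all the others.
\end{proof}

\section{Optimizing with Mini-Batches}

To interpret Theorem \ref{thm:main}, fix a small $\delta$ and let $\kappa=d^{80/\delta}$. The table compares it with two standard algorithms.
\begin{center}
\renewcommand\arraystretch{1.4}
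\begin{tabular}{|l|c|c|}\hline
Algorithm & Memory & Examples\\\hline\hline
Store rounded examples and solve & $O(d^2\log\kappa)$ bits & $O(d)$\\
Accelerated SGD \cite{JKKNS} & $O(d)$ numbers & $\tilde O(d\sqrt\kappa)$\\\hline
Any algorithm & $d^{1+\delta}$ bits & at least $d^{2-7\delta}$\\
Any algorithm & $d^{4/3-2\delta}$ bits & at least $d^{1+2\delta}$\\\hline
\end{tabular}
\end{center}

In a serial setting the cost is $m$. Both lower bounds have the form $d\kappa^{c}$ with $c=c(\delta)>0$. Thus no preconditioner, sketch or quasi-Newton scheme within these memory limits can make the dependence on $\kappa$ logarithmic while keeping the dependence on $d$ near-linear.

The same holds for the dependence on the target loss, because $L(\hat\w)\ge\norm{\hat\w-\wopt}^2/(2\kappa)$. Below the stated sample sizes, some distribution forces $\E L(\hat\w)\ge1/(600\kappa)$. A guarantee of loss $\epsilon$ from $d\cdot\mathrm{polylog}(d/\epsilon)$ examples is therefore impossible with this much memory.

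In a parallel setting the cost is $n=m/b$. Take $s=d^{1+\delta}$. If $b\ge d$, one mini-batch suffices: solve it and store the rounded solution. If $b\le d^{1-2\delta}$, Theorem \ref{thm:main} gives $n\ge d^{1-5\delta}$. A slightly smaller mini-batch therefore raises the number of iterations from one to nearly $d$, however each mini-batch is processed.

\section{Summary}

We proved that the polynomial sample overhead of mini-batch gradient methods is shared by all algorithms with similar memory, already for noiseless Gaussian least squares.

Two gaps remain. First, the conjecture of \cite{SSV} extends to quadratic memory and to smaller condition numbers. Our proof needs $ps/h\ll h$, which leads to the exponent $4/3$. Second, the masks inflate the condition number, so the power of $\kappa$ we obtain is far below $1/2$. It remains open whether the $d\sqrt\kappa$ sample size of accelerated methods is optimal for near-linear memory.

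\appendix
\section{Complete Proofs}

We use the parameters \eqref{eq:par}. Implied constants depend only on $\delta$, and $d$ is sufficiently large. The technical lemmas are proved in Section \ref{sec:tech}.

\subsection{The Sample Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:main} from Theorem \ref{thm:sim}]
Suppose a learner uses $m<d^{5-4\delta}/s^3$ examples. Merge its mini-batches in groups of $\lfloor p/b\rfloor$, and fill each group to size $p$ with unused examples. It now reads $n\le2m/p+1\le d$ batches of size $p$, and
\begin{equation}\label{eq:few}
nq\log^2d=o(p).
\end{equation}

\emph{The regression instance.} Call $B\in\R^{p\times p}$ \emph{regular} if $\smin(B)\ge d^{-16}$ and $\norm B\le d$. Fix a regular $B$, a unit vector $\mathbf e$ and a number $\lambda>0$. Put $v=B^{-1}\mathbf e$ and $\eta=\rho d^{-3}$. Given the masks, draw independent $g_j\sim N(0,I_h)$ and $r\sim N(0,I_p)$, and set
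\[
\x=\tfrac12\Big(g_1,\ldots,g_J,\ \sum_j\tau_jA_j^\top g_j+\eta B^\top r\Big),\qquad y=\tfrac12\lambda\eta\ip{r}{\mathbf e}.
\]
Fill any remaining coordinates of $\x$ with independent $N(0,1)$ variables. Then $y=\ip{\wopt}{\x}$ for
\[
\wopt=\lambda(-\tau_1A_1v,\ldots,-\tau_JA_Jv,\ v),
\]
extended by zeros.

With probability $1-o(1)$, all $\norm{A_j}\le d$. In that case $\norm\wopt=(1+o(1))\lambda\norm v$. Moreover, the displayed vector $2\x$ is the image of $(g_1,\ldots,g_J,\eta B^\top r)$ under a matrix within $o(1)$ of the identity. Hence $\frac15\eta^2d^{-32}I\preceq\Sigma\preceq I$. Since $\eta^2d^{-32}=d^{-58T-82}$, the distribution lies in $\mathcal P(d,d^{80/\delta})$ whenever $\lambda\norm v\le0.8$.

Up to scaling, a batch of these examples is a masked batch for $U_i=\eta R_iB$, where $R_i$ is standard Gaussian. Its labels are $\frac12\lambda\eta R_i\mathbf e$. With probability $1-o(1)$, all $\norm{R_i}_F\le d^2$, and then all $\norm{U_i}_F\le\rho$.

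Draw the $R_i$, the extra coordinates and the learner's seed, and build them and the labels into the learner's maps. This requires no access to $B$. A product with $U_i$ or $U_i^\top$ costs one product with $B$ or $B^\top$. Theorem \ref{thm:sim} thus gives a procedure that uses at most $nq$ products. If $B$ is regular and $\lambda\norm v\le0.8$, it returns $\hat\w$ with
\[
\Pr\big[\,\big|\norm{\hat\w}-\lambda\norm v\big|\le0.11\,\big]\ge0.6 .
\]

\emph{A test for near-singularity.} For each power of two $\lambda\in[d^{-17},d^{-3}]$, run this procedure $O(\log d)$ times independently. Answer ``large'' if, for some $\lambda$, most runs give $\norm{\hat\w}\ge1/4$. Otherwise answer ``small''. By \eqref{eq:few}, the test uses fewer than $p$ products.

For regular $B$, Hoeffding's inequality gives the following, except with probability $d^{-14}$. If $\norm v\le d^2$, the answer is ``small''. If $d^4\le\norm v\le d^{16}$, the answer is ``large'', because some $\lambda$ has $\lambda\norm v\in[0.4,0.8]$.

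\emph{The contradiction.} Let $B$ be standard Gaussian and let $\mathbf e$ be an independent uniform unit vector. By Lemma \ref{lem:ball}(i), the answer is ``small'' with probability at least $1/2$. Lemma \ref{lem:ball}(ii) then gives
\begin{equation}\label{eq:contra}
\Pr\big[\text{``small'' and }\smin(B)\le d^{-10}\big]\ge d^{-10}/4 .
\end{equation}
Let $u$ be the left singular vector of $B$ for $\smin(B)$, so that $\norm v\ge|\ip{\mathbf e}{u}|/\smin(B)$. The event in \eqref{eq:contra} requires one of the following.
\begin{itemize}
\item $B$ is not regular. This has probability $O(d^{-14})$.
\item $\smin(B)\le d^{-10}$ and $|\ip{\mathbf e}u|\le d^{-6}$. This has probability at most $p^{3/2}d^{-10}\cdot\sqrt p\,d^{-6}\le d^{-14}$.
\item $B$ is regular, $d^4\le\norm v\le d^{16}$, and the test errs. This has probability at most $d^{-14}$.
\end{itemize}
The total is $O(d^{-14})$, contradicting \eqref{eq:contra}.
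\end{proof}

\subsection{The Simulation}

Let $Z=\{0,1\}^s$. A \emph{kernel} is a Borel function $f(G,Y)\in\R_+^Z$ with $\norm{f(G,Y)}_1\le1$, defined for all $Y\in\R^{p\times p}$. It gives the law of the next state, and its missing mass is the probability of aborting. We write $\norm\mu$ for the total variation of a measure $\mu$.

\begin{definition}
Let $\mu$ be a finite positive measure on $\R^{p\times p}$. A kernel $f$ has an \emph{expansion over $\mu$ with error $\epsilon$} if there are coefficients $c_z(G,\Xi)$ and weights $w_z(G)$ such that, for all arguments,
\[
|c_z(G,\Xi)|\le w_z(G),\qquad \sum_zw_z(G)\le1,\qquad
\Big\|f(G,Y)-\int c(G,\Xi)e^{\ii\ip\Xi Y}d\mu(\Xi)\Big\|_1\le\epsilon .
\]
\end{definition}

In the next two lemmas, $G\in\R^{p\times h}$ and $A\in\R^{h\times p}$ are independent standard Gaussian matrices. Put
\[
\Delta_\tau(\Xi)=\det(I+2\tau^2\Xi\Xi^\top),\qquad \gamma_\tau(Y)=\exp\Big(-\frac{\norm Y_F^2}{2(\tau d^{-8})^2}\Big).
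\]

\begin{lemma}\label{lem:compress}
For all $\tau>0$ and $N\ge0$ there is a measure $\mu'$, with $\log\norm{\mu'}=O((p/h)(N+s))$, that has the following property. Suppose $f$ has an expansion over $\mu$ with error $\epsilon\le1/2$, and $\int\Delta_\tau^{-h/8}d\mu\le e^N$. Then, except with probability $e^{-2s}$ over $A$, the kernel
\[
Y\mapsto\gamma_\tau(Y)\,\E_Gf(G,\tau GA+Y)
\]
has an expansion over $\mu'$ with error $\epsilon+e^{-s}$.
\end{lemma}

\begin{proof}
\emph{Truncation.} Let $\hat c(\Xi)=\E_G[c(G,\Xi)e^{\ii\tau\ip{G^\top\Xi}{A}}]$. If $G'$ is an independent copy of $G$, then $|c_z|\le1$ gives
\[
\E_A|\hat c_z(\Xi)|^2\le\E_{G,G'}\exp\big(-\tfrac{\tau^2}2\norm{(G-G')^\top\Xi}_F^2\big)=\Delta_\tau(\Xi)^{-h/2}.
\]
Set $t=8(N+4s)/h\ge1$ and $\Omega=\{\Xi:\log\Delta_\tau(\Xi)\le t\}$. Then
\[
\E_A\int_{\Omega^c}\norm{\hat c}_1d\mu\le2^s\int_{\Omega^c}\Delta_\tau^{-h/4}d\mu\le2^se^{-ht/8}e^N\le e^{-3s}.
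\]
Except with probability $e^{-2s}$, the integral of $\norm{\hat c}_1$ over $\Omega^c$ is at most $e^{-s}$. Fix such an $A$. The function
\[
F(Y)=\int_\Omega\hat c(\Xi)e^{\ii\ip\Xi Y}d\mu(\Xi)
\]
is uniformly within $\epsilon+e^{-s}$ of $\E_Gf(G,\tau GA+Y)$. In particular $\sup_Y\norm{F(Y)}_1\le2$. It remains to expand $\gamma_\tau F$ exactly.

\emph{Splitting the frequencies.} By Lemma \ref{lem:cover}, $\Omega$ is covered by $V=e^{O(pt)}$ Frobenius balls of radius $r=d^2/\tau$. The Johnson--Lindenstrauss lemma \cite{DG} gives an orthogonal projection $\Pi$ that shrinks distances between their centers by a factor of at most $2p$. Its range has dimension $\ell\le\min\{p^2,O(pt)\}$, and we identify it with $\R^\ell$. For $\nu\in\mathbb Z^\ell$ define
\[
\psi_\nu(\Xi)=\prod_{l=1}^\ell\big(1-|(\Pi\Xi)_l/r-\nu_l|\big)_+ .
\]
These functions sum to one. At most $4^\ell$ of them are nonzero somewhere on a given ball, so at most $V'=4^\ell V$ are nonzero somewhere on $\Omega$. We keep only those.

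Suppose $\psi_\nu$ is positive at two points of $\Omega$. Their projections are within $2rp$ of each other. The centers of their balls are then within $2p(2rp+2r)$, and the points themselves are within $10p^2r\le\omega:=d^4/\tau$. Fix one such point $\Xi_\nu$ for each $\nu$.

Let $F_\nu$ be $F$ with $\psi_\nu$ inserted in the integral. The tent function is the Fourier transform of the Fej\'er probability density. Hence $\psi_\nu$ is the Fourier transform of a complex measure of total variation one, and $F_\nu$ is an integral of translates of $F$ against that measure. So $\sup\norm{F_\nu}_1\le2$. By Lemma \ref{lem:bern}(i), with $\bj$ ranging over multi-indices,
\[
F_\nu(Y)=e^{\ii\ip{\Xi_\nu}Y}\sum_\bj a_{\nu,\bj}\frac{Y^\bj}{\bj!},\qquad a_{\nu,\bj}\in\mathbb C^Z,\quad\norm{a_{\nu,\bj}}_1\le2\omega^{|\bj|}.
\]

\emph{The new expansion.} Let $\sigma=\tau d^{-8}$. For $\zeta\sim N(0,1)$, the Hermite polynomials satisfy $\E[\mathrm{He}_j(\zeta)e^{\ii\zeta u}]=(\ii u)^je^{-u^2/2}$ and $\E|\mathrm{He}_j(\zeta)|\le\sqrt{j!}$. Therefore $e^{\ii\ip{\Xi_\nu}Y}\gamma_\tau(Y)Y^\bj/\bj!$ is the Fourier transform of a complex measure $\lambda_{\nu,\bj}$ with $\norm{\lambda_{\nu,\bj}}\le\sigma^{|\bj|}$. Define
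\[
\mu'=4V'\sum_{\nu,\bj}(d^2\omega)^{|\bj|}|\lambda_{\nu,\bj}|,\qquad
w'_z=\frac1{4V'}\sum_{\nu,\bj}(d^2\omega)^{-|\bj|}|a_{\nu,\bj,z}| .
\]
We have $d^2\omega\sigma=d^{-2}$ and $\sum_\bj d^{-2|\bj|}=(1-d^{-2})^{-p^2}\le2$. Thus $\norm{\mu'}\le8V'^2=e^{O(pt)}$ and $\sum_zw'_z\le1$.

The function $\gamma_\tau F_z$ is the Fourier transform of $\sum_{\nu,\bj}a_{\nu,\bj,z}\lambda_{\nu,\bj}$. Since $|a_{\nu,\bj,z}|\le4V'(d^2\omega)^{|\bj|}w'_z$, this measure has density at most $w'_z$ in absolute value with respect to $\mu'$. Finally, $\mu'$ depends on neither $f$ nor $A$.
\end{proof}

\begin{lemma}\label{lem:last}
Let $\tau=\tau_J$. Suppose $f$ has an expansion over $\mu$ with error $e^{-h}$, where $\norm\mu\le e^{h/10}$. Suppose also that $f$ and its coefficients vanish when $\norm G>d$. Except with probability $e^{-2s}$ over $A$, there is a procedure that uses at most $q$ products with $U$ or $U^\top$, and then outputs a state or aborts. For every $U$ with $\norm U_F\le\rho$, its vector of output probabilities is within $2d^{-3}$ in $\ell_1$ of $\E_Gf(G,\tau GA+U)$.
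\end{lemma}

\begin{proof}
\emph{Left directions.} Fix a $d^{-3}$-net of the unit sphere of $\R^p$ with at most $d^{4p}$ points. Let $\mathcal L$ be the set of sequences $\alpha$ of net points with length $|\alpha|\le2k$, including the empty sequence. Since $kp=O(d^{1-\delta})$, we have $|\mathcal L|\le e^{h/10}$. Write $P_\alpha$ for the projection onto the span of $\alpha$.

Put $\bar w_z=w_z+2^{-s}$ and
\[
W_{z,\alpha}(G)=\E[\bar w_z(G)\mid P_\alpha G]\in[2^{-s},2],
\]
defined everywhere by integrating over $P_\alpha^\perp G$. Let $\alpha_z(G)$ be the first maximizer of $e^{-h|\alpha|}W_{z,\alpha}(G)$ in a fixed ordering of $\mathcal L$. Comparison with the empty sequence shows that $|\alpha_z(G)|\le k$. Define
\[
F_{z,\alpha}(Y)=\E_G\big[\one\{\alpha_z(G)=\alpha\}f_z(G,\tau GA+Y)\big],\qquad F_\alpha=\sum_zF_{z,\alpha}.
\]
These functions are non-negative, and $\sum_\alpha F_\alpha\le1$ everywhere.

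\emph{Right directions.} We will apply Lemma \ref{lem:few} to two families of pairs $\theta=(\Xi_\theta,u_\theta)$. As in that lemma, write $\chi_\theta(A)=\E_{G'}[u_\theta(G')e^{\ii\tau\ip{\Xi_\theta}{G'A}}]$.

The first family is indexed by $(z,\alpha,P_\alpha G,\Xi)$. We use counting measure on $(z,\alpha)$, the Gaussian law on $P_\alpha G$ and $\mu$ on $\Xi$, and multiply by the density $W_{z,\alpha}$. With $\bar G=P_\alpha G+P_\alpha^\perp G'$, set
\[
\Xi_\theta=P_\alpha^\perp\Xi,\qquad u_\theta(G')=\one\{\alpha_z(\bar G)=\alpha\}\,c_z(\bar G,\Xi)/W_{z,\alpha}(G).
\]
When the expansion of $f$ is substituted in $F_{z,\alpha}$, the coefficient at $\Xi$ has absolute value at most $\E_{P_\alpha G}[W_{z,\alpha}|\chi_\theta(A)|]$.

The second family is indexed by $(\alpha,\Xi)$, with counting measure times $\mu$. Set
\[
\Xi_\theta=\Xi,\qquad u_\theta(G')=\sum_z\one\{\alpha_z(G')=\alpha\}\,c_z(G',\Xi).
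\]
Here $\chi_\theta(A)$ is the coefficient of $F_\alpha$ at $\Xi$. The two families have total mass at most $3|\mathcal L|\norm\mu\le3e^{h/5}$.

Every pair satisfies conditions (a) and (b) of Definition \ref{def:spread}. For (c), note that a Gaussian vector in $\R^{hr}$ with covariance at least $I/4$ lies in a given ball of radius $2$ with probability at most $(C/h)^{hr/2}$, for an absolute constant $C$. This proves (c) for the second family, where $|u_\theta|\le1$.

For the first family we may assume $|\alpha|\le k$, since otherwise $u_\theta=0$. The columns of the matrix $Q$ in (c) are orthogonal to $\alpha$. Round them to the net to obtain $\hat Q$, and append them to $\alpha$ to obtain $\alpha'\in\mathcal L$. If $u_\theta(G')\ne0$ and $\norm{G'^\top Q-X}_F\le1$, then
\[
\norm{\bar G^\top\hat Q-X}_F\le2\qquad\text{and}\qquad W_{z,\alpha'}(\bar G)\le e^{hr}W_{z,\alpha}(\bar G).
\]
Both conditions depend only on $P_{\alpha'}\bar G$. Use $|c_z|\le\bar w_z$ and condition on $P_{\alpha'}\bar G$. The expectation in (c) is then at most
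\[
e^{hr}\Pr_{G'}\big[\norm{\bar G^\top\hat Q-X}_F\le2\big]\le e^{hr}(C/h)^{hr/2}\le d^{-hr/3},
\]
because $\smin(P_\alpha^\perp\hat Q)\ge1/2$.

Normalize the measure on the two families and apply Lemma \ref{lem:few}. Except with probability $e^{-2s}$, it gives a subspace $E$ with $\dim E\le Tkd^\delta$. Put $\omega=d^{5T}/\tau$. Under the unnormalized measure, the integral of $|\chi_\theta(A)|$ over the pairs with $\norm{\Xi_\theta P_E^\perp}>\omega$ is at most $6e^{h/5}e^{-h}$.

Discarding these frequencies gives Fourier integrals $\tilde F_{z,\alpha}$ and $\tilde F_\alpha$. The frequencies of the first satisfy $\norm{P_\alpha^\perp\Xi P_E^\perp}\le\omega$, and those of the second satisfy $\norm{\Xi P_E^\perp}\le\omega$. Adding the expansion error $e^{-h}$ once for each $\alpha$, we get
\begin{equation}\label{eq:approx}
\sum_\alpha\sup_Y\sum_z|F_{z,\alpha}-\tilde F_{z,\alpha}|\le e^{-h/2},\qquad
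\sum_\alpha\sup_Y|F_\alpha-\tilde F_\alpha|\le e^{-h/2}.
\end{equation}
The coefficients of all the $\tilde F_{z,\alpha}$ together have mass at most $\norm\mu$.

\emph{The other directions do not matter.} Let $\norm U_F\le\rho=d^{-10}/\omega$, and put $U^0=UP_E$. The function $X\mapsto(\tilde F_\alpha(U^0+XP_E^\perp))_\alpha$ has $\ell_1$ norm at most $2$ everywhere, and its frequencies have entries in $[-\omega,\omega]$. Bounding its Taylor series term by term with Lemma \ref{lem:bern}(i) gives
\begin{equation}\label{eq:flat}
\sum_\alpha\ \sup_{\norm X_F\le d^5\rho}\big|F_\alpha(U^0+XP_E^\perp)-F_\alpha(U^0)\big|\le2(e^{p^2d^{-5}}-1)+2e^{-h/2}\le d^{-3}.
\end{equation}
Next let $X_\alpha=P_\alpha^\perp UP_E^\perp$ and $U^\alpha=U-X_\alpha$, and consider
\[
\Phi(t)=\big(F_{z,\alpha}(U^\alpha+tX_\alpha)\big)_{z,\alpha},\qquad |t|\le d^5 .
\]
We have $U^\alpha+tX_\alpha=U^0+(P_\alpha+tP_\alpha^\perp)UP_E^\perp$. So non-negativity and \eqref{eq:flat} give $\norm{\Phi(t)}_1\le1+d^{-3}$.

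Every frequency of $\tilde F_{z,\alpha}$ satisfies $|\ip\Xi{X_\alpha}|\le\sqrt p\,\omega\rho\le d^{-9}$. Replace each $e^{\ii t\ip\Xi{X_\alpha}}$ by its Taylor polynomial of degree $h$. On $|t|\le d^5$ this costs at most $\norm\mu d^{-4h}$ in total. By \eqref{eq:approx}, $\Phi$ is therefore within $2e^{-h/2}$ of a polynomial of degree $h$ on this interval. Lemma \ref{lem:bern}(ii) gives
\begin{equation}\label{eq:flat2}
\sum_{z,\alpha}|F_{z,\alpha}(U)-F_{z,\alpha}(U^\alpha)|=\norm{\Phi(1)-\Phi(0)}_1\le2h^2d^{-5}+4e^{-h/2}\le d^{-3}.
\end{equation}

\emph{The procedure.}
\begin{enumerate}
\item Compute $U^0$, using $\dim E$ products with $U$.
\item Draw $\alpha$ with probability $F_\alpha(U^0)$, and abort with the remaining probability.
\item Compute $U^\alpha=U^0+P_\alpha UP_E^\perp$, using at most $k$ products with $U^\top$.
\item Output $z$ with probability $F_{z,\alpha}(U^\alpha)/F_\alpha(U^\alpha)$. Abort if the denominator is zero.
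\end{enumerate}
By \eqref{eq:flat}, the probabilities of the pairs $(z,\alpha)$ are within $d^{-3}$ of $\Phi(0)$ in $\ell_1$. By \eqref{eq:flat2}, they are within $2d^{-3}$ of $\Phi(1)$. Summing over $\alpha$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sim}]
For each step $i$ and each state $M$ we construct kernels $f_1,\ldots,f_J$. The kernel $f_j$ takes the arguments $(G_j,\ldots,G_J,Y)$ and depends on $A_1,\ldots,A_{j-1}$. The construction does not depend on the $U_i$. In a real execution, $f_j$ is evaluated at $Y^{(j)}=\sum_{l\ge j}\tau_lG_lA_l+U_i$, which satisfies
\begin{equation}\label{eq:size}
\E\norm{Y^{(j)}}_F^2\le d^3\tau_j^2 .
\end{equation}

\emph{The first kernel.} Restrict the indicator vector of the next state to $Y\in[-\pi,\pi)^{p\times p}$, and extend it periodically. Let $f_1$ be its Fej\'er mean in $Y$ of a large finite order. This is a kernel.

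Given $G_1,\ldots,G_J$, the random mask $A_1$ gives $Y$ a density bounded by an almost surely finite function of $G_1$ alone. Fej\'er means converge in $L^1$, and there are finitely many pairs $(i,M)$. Also $\Pr[\norm Y_F>1]\le d^{-21}$ by \eqref{eq:size}. By dominated convergence, we can choose the order so that using $f_1$ in every step changes the law of the final state by $o(1)$, uniformly in the $U_i$.

The kernel $f_1$ has an exact expansion with weights $2^{-s}$. Its measure $\mu_1$ is $2^s$ times counting measure on a finite subset of $\mathbb Z^{p\times p}$. By Lemma \ref{lem:cover},
\[
\int\Delta_{\tau_1}^{-h/8}d\mu_1\le2^s(2d^2/\tau_1+1)^{p^2}\sum_{t=1}^\infty e^{O(pt)-h(t-1)/8}\le e^{N_1},\qquad N_1:=d^2 .
\]

\emph{The first $J-1$ masks.} For $j<J$, fix $G_{j+1},\ldots,G_J$ and apply Lemma \ref{lem:compress} with $\tau_j$ and $N_j$. If $A_j$ is exceptional for these values, set $f_{j+1}=0$ there. Otherwise set
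\[
f_{j+1}(G_{j+1},\ldots,G_J,Y)=\gamma_{\tau_j}(Y)\,\E_{G_j}f_j(G_j,\ldots,G_J,\tau_jG_jA_j+Y).
\]
The measure $\mu_{j+1}$ supplied by the lemma does not depend on the fixed values. So $f_{j+1}$ has an expansion over $\mu_{j+1}$ with error $je^{-s}$, and
\[
\log\norm{\mu_{j+1}}\le N_{j+1}=O\big((p/h)(N_j+s)\big).
\]
Since $\Delta_\tau\ge1$, the lemma can be applied again. As $p/h=O(d^{-\delta})$, we reach
\[
N_J=O\big((p/h)^{2T}d^2+ps/h\big)=O(d^{1-\delta})\le h/10,
\]
with error at most $Je^{-s}\le e^{-h}$.

\emph{The last mask.} Set $f_J$ and its coefficients to zero when $\norm{G_J}>d$. Lemma \ref{lem:last} now applies. The simulator draws all the masks itself. In step $i$ and state $M$ it runs the procedure of that lemma for the corresponding $f_J$, and aborts if $A_J$ is exceptional. After aborting it outputs an arbitrary state.

\emph{The error.} Given the masks, consider the chain with transitions $\E_{G_J}f_J(G_J,\tau_JG_JA_J+U_i)$, also aborted when $A_J$ is exceptional. This is the chain that uses $f_1$, with three causes of aborting added.
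\begin{itemize}
\item A mask is exceptional. A union bound over steps, states and masks bounds this by $nJ2^se^{-2s}$.
\item A factor $\gamma_{\tau_j}(Y^{(j+1)})$ removes mass. By \eqref{eq:size} and $1-e^{-u}\le u$, the total is at most $nJd^{-5}$.
\item Some $\norm{G_J}>d$. This has probability $o(1)$.
\end{itemize}
By Lemma \ref{lem:last}, the simulator differs from this chain by at most $2nd^{-3}$. Since $n\le d$, the total error is $o(1)$.
\end{proof}

The constructions above are Borel in the masks and in any auxiliary randomness. The only implicit choice is that of $E$. Its admissible values form the compact sections of a Borel set, so a Borel selection exists.

\subsection{Some Technical Lemmas}\label{sec:tech}

\begin{definition}\label{def:spread}
Let $\Xi\in\R^{p\times p}$, let $u:\R^{p\times h}\to\mathbb C$ be Borel, and let $G$ be standard Gaussian. The pair $(\Xi,u)$ is \emph{spread} if:
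\begin{enumerate}
\item[(a)] $\E|u(G)|\le1$;
\item[(b)] $u(G)\ne0$ implies $\norm{G^\top x}\le d\norm x$ for all $x$ in the range of $\Xi$;
\item[(c)] for $1\le r\le k$, every $Q\in\R^{p\times r}$ with orthonormal columns in the range of $\Xi$, and every $X\in\R^{h\times r}$,
\[
\E\big[|u(G)|\,\one\{\norm{G^\top Q-X}_F\le1\}\big]\le d^{-hr/3}.
\]
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:few}
Let $\theta=(\Xi_\theta,u_\theta)$ be a random spread pair, independent of the standard Gaussian matrix $A$. Let $\chi_\theta(A)=\E_G[u_\theta(G)e^{\ii\tau\ip{\Xi_\theta}{GA}}]$. Except with probability $e^{-2s}$ over $A$, there is a subspace $E\subseteq\R^p$ with $\dim E\le Tkd^\delta$ and
\[
\Pr_\theta\big[\,|\chi_\theta(A)|>e^{-h}\ \text{ and }\ \tau\norm{\Xi_\theta P_E^\perp}>d^{5T}\,\big]\le e^{-h}.
\]
\end{lemma}

\begin{proof}
Call $A$ \emph{bad} if no such subspace exists. Draw independent copies $\theta_j=(\Xi_j,u_j)$ of $\theta$, and run the following process, which does not look at $A$.

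Start with $E_0=\{0\}$. In step $j$, for $0\le t\le T$, let $n_t$ count the singular values of $\tau\Xi_jP_{E_{j-1}}^\perp$ that exceed $d^{5t}$. If $n_T=0$, the process fails. Otherwise $1\le n_T\le\cdots\le n_0\le d$, so there is a first $t\in\{1,\ldots,T\}$ with $n_{t-1}\le d^\delta n_t$. Call $t$ the \emph{level} of the step, and put $r_j=\min\{n_t,k\}$. Obtain $E_j$ by adding the top $n_{t-1}$ right singular vectors to $E_{j-1}$.

The process succeeds as soon as the numbers $r_j$ of a single level sum to at least $k$. It takes at most $Tk$ steps, and $\dim E_{j-1}\le Tkd^\delta$ at the start of each. On success, let $I$ be the set of steps of the winning level, so that $|I|\le k$. Define
\[
\Gamma=\one\{\text{success}\}\prod_{j\in I}|\chi_{\theta_j}(A)|^2 .
\]
If $A$ is bad, then in each step, with conditional probability greater than $e^{-h}$, the process does not fail and $|\chi_{\theta_j}(A)|>e^{-h}$. Hence
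\begin{equation}\label{eq:low}
\E_{\theta_1,\theta_2,\ldots}\Gamma\ge e^{-(T+2)hk}\qquad\text{for every bad }A.
\end{equation}

Now fix a successful sequence with winning level $t$, and average over $A$. Within this proof, let $G_j,G_j'$ for $j\in I$ be independent copies of $G$. Then
\[
\E_A\Gamma\le\E\Big[e^{-\norm S_F^2/2}\prod_{j\in I}|u_j(G_j)|\,|u_j(G'_j)|\Big],\qquad S=\tau\sum_{j\in I}(G_j-G'_j)^\top\Xi_j .
\]
By (a), the event $\norm S_F>d^2$ contributes at most $e^{-d^4/2}$.

For $j\in I$, the top $r_j$ singular triples of step $j$ give $\tau\Xi_jV_j=Q_j\Lambda_j$. Here $V_j$ and $Q_j$ have orthonormal columns, and $\norm{\Lambda_j^{-1}}\le d^{-5t}$. If $l\in I$ and $l<j$, then $V_j$ is orthogonal to $E_l$, so $\tau\norm{\Xi_lV_j}\le d^{5(t-1)}$. Multiplying $S$ on the right by $V_j\Lambda_j^{-1}$ gives
\[
G_j^\top Q_j-X_j=SV_j\Lambda_j^{-1}-\tau\sum_{l\in I,\,l<j}G_l^\top\Xi_lV_j\Lambda_j^{-1},
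\]
where $X_j$ depends only on the primed matrices and on the $G_l$ with $l>j$.

Suppose $\norm S_F\le d^2$ and the integrand is nonzero. By (b), the right side has Frobenius norm at most $d^{-3}+k^{3/2}d^{-4}\le1$. So $\norm{G_j^\top Q_j-X_j}_F\le1$ for every $j\in I$. Integrate the $G_j$ in increasing order of $j$ using (c), and then the primed matrices using (a). Since $\sum_{j\in I}r_j\ge k$,
\[
\E_A\Gamma\le d^{-hk/3}+e^{-d^4/2}\le2d^{-hk/3}.
\]
With \eqref{eq:low}, this gives $\Pr[A\text{ is bad}]\le2e^{(T+2)hk}d^{-hk/3}\le e^{-hk}\le e^{-2s}$.
\end{proof}

\begin{lemma}\label{lem:cover}
For $t\ge1$, the set $\{\Xi\in\R^{p\times p}:\log\Delta_\tau(\Xi)\le t\}$ is covered by $e^{O(pt)}$ Frobenius balls of radius $d^2/\tau$.
\end{lemma}

\begin{proof}
Take a singular value decomposition $\tau\Xi=\sum_i\lambda_ia_iv_i^\top$, and drop the terms with $\lambda_i<1$. For each remaining term let $\ell_i=\lceil\log_2\lambda_i\rceil+1$. Round the entries of $\lambda_ia_i$ to integers, and the entries of $v_i$ to multiples of $2^{-\ell_i}$. Each term moves by at most $2p$ in Frobenius norm, so the total error is at most $2p^2\le d^2$. The result is described by $O(p\sum_i\ell_i+1)$ bits. This is $O(pt)$, because $\ell_i=O(\log(1+2\lambda_i^2))$.
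\end{proof}

\begin{lemma}\label{lem:ball}
Let $B$ be a standard Gaussian $p\times p$ matrix, and let $0<\epsilon\le1/2$.
\begin{enumerate}
\item[(i)] $\Pr[\smin(B)\le\epsilon]\le p^{3/2}\epsilon$.
\item[(ii)] Suppose an algorithm adaptively makes fewer than $p$ products with $B$ or $B^\top$. Conditionally on its randomness and the answers, $\smin(B)\le\epsilon$ with probability at least $\epsilon/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\smin(B)\le\epsilon$, some column is within $\sqrt p\,\epsilon$ of the span of the others. Each such distance is distributed as $|N(0,1)|$, so a union bound applies.

(ii) Let $V$ and $W$ be the spans of the vectors multiplied by $B$ and by $B^\top$, respectively. By Gaussian conditioning, one query at a time, the block $P_W^\perp BP_V^\perp$ is conditionally standard Gaussian on these subspaces, and the rest of $B$ is known.

Since $\dim V+\dim W<p$, the answers determine a unit vector $x\perp V$ with $P_WBx=0$. Then $Bx$ is conditionally $N(0,P_W^\perp)$ and independent of $B(I-xx^\top)$. Choose a unit vector $u$ orthogonal to the range of the latter matrix, as a function of that matrix. Then
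\[
\smin(B)\le\norm{B^\top u}=|u^\top Bx|,
\]
and $u^\top Bx$ is conditionally a centered Gaussian with variance at most one.
\end{proof}

\begin{lemma}\label{lem:bern}
Let $F$ take values in a finite-dimensional complex $\ell_1$ space.
\begin{enumerate}
\item[(i)] Suppose $F$ is the Fourier transform of a finite vector measure supported in $[-\omega,\omega]^{p\times p}$, and $\sup\norm F_1\le2$. Then $F$ equals its Taylor series, and $\norm{\partial^\bj F}_1\le2\omega^{|\bj|}$ everywhere.
\item[(ii)] Suppose $F$ is a univariate polynomial of degree at most $h$ with $\norm F_1\le2$ on $[-R,R]$. Then $\norm{F'}_1\le2h^2/R$ on that interval.
\end{enumerate}
\end{lemma}

\begin{proof}
For scalar functions, the two bounds are Bernstein's inequality for band-limited functions, applied one coordinate at a time, and Markov's inequality for polynomials. Compose $F$ with linear functionals of norm one to obtain the vector versions. The Taylor series converges because the measure has compact support.
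\end{proof}

\end{document}
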